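# The Exact Leading Constant for Distribution-Free Learning of Linear Classifiers with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each label is flipped with probability at most $\eta \in (0,1/2)$. We prove that the optimal expected excess error for proper distribution-free learning of linear classifiers in $d$ dimensions from $m$ examples is
$$\frac{(\lfloor d/2\rfloor+o(1))\ln m}{m\ln\frac{1-\eta}{\eta}}.$$
For learners that need not be proper, we find the leading constant for every class of finite VC-dimension: $\lfloor d/2\rfloor$ is replaced by a combinatorial exponent of the class. We also find the leading constant of empirical risk minimization over linear classifiers. For $d\ge 2$ it is more than four times the optimum, at every noise rate and under every tie-breaking rule.

**Keywords:** Statistical learning theory, minimax rates, linear classifiers, bounded noise.

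## 1. Introduction

We study how well a linear classifier can be learned when some labels are wrong. Let $F_d$ consist of the classifiers on $\mathbf R^d$ that output $+1$ when $\mathbf w\cdot\mathbf x\ge b$ and $-1$ otherwise. To produce an example, a point $\mathbf x$ is drawn from an unknown distribution $D$ and labeled by an unknown $f\in F_d$. The label is then flipped with an unknown probability $\nu(\mathbf x)\le\eta<1/2$. After seeing $m$ independent examples, the learner outputs $h\in F_d$, and pays the amount by which the error probability of $h$ exceeds that of $f$. Let $\mathrm{opt}_{d,\eta}(m)$ be the smallest expected payment that a learner can guarantee for all $D$, $f$ and $\nu$.

Without noise, the leading constant is known to within one. Long and Long (2020) showed that
$$\frac{d-o(1)}{m}\le \mathrm{opt}_{d,0}(m)\le\frac{d+1}{m+1}. \tag{1}$$
With noise, the known bounds are much further apart. Massart and Nédélec (2006) showed that there are absolute constants $c,C>0$ such that, for $d\ge2$ and large $m$,
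$$\frac{c\,\eta}{1-2\eta}\cdot\frac{d\ln m}{m}\le \mathrm{opt}_{d,\eta}(m)\le\frac{C}{1-2\eta}\cdot\frac{d\ln m}{m}. \tag{2}$$
The ratio between the two sides of (2) is unbounded as $\eta\to0$.

We close the gap in (2). For all $d$ and all $\eta\in(0,1/2)$,
$$\mathrm{opt}_{d,\eta}(m)=\frac{(\lfloor d/2\rfloor+o(1))\ln m}{\beta m},\qquad\text{where }\ \beta=\ln\frac{1-\eta}{\eta}.$$
The factor $\lfloor d/2\rfloor$ is the exponent in the upper bound theorem for convex polytopes. In particular, with noise, $\mathbf R^3$ is no harder than $\mathbf R^2$ to leading order. The gap in (1) is not narrowed here.

The formula is an instance of a general one. Given a class $F$ and $n$ points, count the labelings by $F$ that lie within a bounded Hamming distance of one fixed labeling. If the largest such count grows like $n^\sigma$, then the optimal excess error of unrestricted learners is $(\sigma+o(1))\ln m/(\beta m)$. For axis-aligned boxes in $\mathbf R^d$, whose noise-free constant for proper learning is $2d$ (Long and Long, 2020), we get $\sigma=d$.

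The upper bound in (2) is proved for empirical risk minimization (ERM), and no sharper analysis of that algorithm can reach the optimum. We show that the constant of ERM is exactly $\lfloor d/2\rfloor\coth(\beta/4)$. For $d\ge2$ this exceeds the optimal constant by the factor $\beta\coth(\beta/4)>4$.

Our lower bound hides a few exceptional points among many decoys. Each point is sampled just too rarely for the exceptional ones to stand out from the noise.

The upper bound shows that nothing is harder than this. We run a weighted vote over about $m^\sigma$ classifiers, so the learner has about $\sigma\ln m$ units of information to acquire. When a nearly unanimous vote is wrong, the learner gains almost $\beta$ units of information per unit of excess error. The exchange is less favorable where the vote is divided. However, that region receives only $O(\ln m)$ examples, and it can be relearned from scratch at a cost of $O((\ln\ln m)/m)$.

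It remains to make the learner proper. Passing to the nearest linear classifier and applying the triangle inequality would lose a constant factor. We instead use a Helly-type theorem to build a short list of linear classifiers, one of which makes almost no mistakes beyond those of the vote.

**Related work.** Uniform label noise was introduced by Angluin and Laird (1988). The lower bound in (2) already uses neighborly point sets, as ours does for $F_d$. The logarithm in (2) was refined by Giné and Koltchinskii (2006), Raginsky and Rakhlin (2011), and Zhivotovskiy and Hanneke (2018). The last of these is closest to our general theorem: it uses local packing numbers, and leaves a multiplicative gap that depends on $\eta$. Recent work on the order of the error includes Kontorovich and Larsen (2026), on uniform convergence for linear classifiers, and Hanneke et al. (2026), on Tsybakov noise.

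The count that we use is a form of shallow-cell complexity (Clarkson and Shor, 1989; Chan et al., 2012). It has been related to packing numbers and to learning by Dutta et al. (2016) and Kupavskii and Zhivotovskiy (2020).

We borrow several tools:

- exponential weights (Littlestone and Warmuth, 1994);
- abstention on a divided vote (Freund et al., 2004);
- retraining on a region of disagreement (see Hanneke et al., 2024);
- the planting argument (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2022);
- bounded search trees (Downey and Fellows, 1999);
- Helly numbers and stable compression for proper learning (Bousquet et al., 2020).

## 2. Preliminaries and main results

Fix $\eta\in(0,1/2)$, and put $\kappa=1-2\eta$ and $\beta=\ln\frac{1-\eta}{\eta}$. Let $F$ be a class of functions from a set $X$ to $\{-1,+1\}$, with VC-dimension $V$, where $1\le V<\infty$. For $F_d$ we have $V=d+1$.

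A *source* consists of a distribution $D$ on $X$, a target $f\in F$, and a function $\nu:X\to[0,\eta]$. It generates an example $(x,y)$ by drawing $x$ from $D$, and setting $y=-f(x)$ with probability $\nu(x)$ and $y=f(x)$ otherwise. The *excess error* of a classifier $g$ is
$$\mathcal E(g)=\Pr(g(x)\ne y)-\Pr(f(x)\ne y)=\mathbf E\big[(1-2\nu(x))\,\mathbf 1[g(x)\ne f(x)]\big].$$
It satisfies
$$\kappa\, D(g\ne f)\le\mathcal E(g)\le D(g\ne f). \tag{3}$$

A *learner* is a randomized map from sequences of examples to classifiers. It is *proper* if its output is always in $F$. Let $\mathrm{opt}_\eta(F,m)$ be the infimum over learners, of the supremum over sources, of the expected excess error after $m$ examples. Define $\mathrm{opt}^{\rm prop}_\eta(F,m)$ in the same way with proper learners, so that $\mathrm{opt}_{d,\eta}(m)=\mathrm{opt}^{\rm prop}_\eta(F_d,m)$.

For a general class we take $D$ to have countable support, to avoid questions of measurability. For linear classifiers and boxes our constructions are Borel, and $D$ is arbitrary.

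A labeling of finitely many points is *realizable* if some member of $F$ produces it. We use two standard facts.

- **Sauer's lemma** (Sauer, 1972). Any $n$ points have at most $e^{\ell(n)}$ realizable labelings, where $\ell(n)=V(1+\ln(1+n/V))$. The function $\ell$ is increasing and concave.
- **Noise-free prediction** (Haussler et al., 1994). There is a rule $R$ mapping realizably labeled sequences to classifiers with the following property. If $S$ consists of $n$ independent draws from $D$ labeled by $f\in F$, then $\mathbf E\,D(R(S)\ne f)\le V/(n+1)$. For $F_d$ we take $R$ to be the linear support vector machine (Long and Long, 2020, Appendix A).

For a finite set $U\subseteq X$ and any $c:U\to\{-1,+1\}$, consider the realizable labelings of $U$ that differ from $c$ at no more than $r$ points. Let $N_F(n,r)$ be the largest number of such labelings, over all $c$ and all $U$ with $|U|\le n$. The *shallow exponent* of $F$ is
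$$\sigma(F)=\sup_{r}\ \limsup_{n\to\infty}\frac{\ln N_F(n,r)}{\ln n}.$$
By Sauer's lemma, $\sigma(F)\le V$.

**Theorem 1** *For all $d\ge1$,*
$$\mathrm{opt}_{d,\eta}(m)=\frac{(\lfloor d/2\rfloor+o(1))\ln m}{\beta m}.$$
*For unrestricted learners the dimension may also grow: if $d\ge2$ and $m/d\to\infty$, then*
$$\mathrm{opt}_\eta(F_d,m)=(1+o(1))\frac{\lfloor d/2\rfloor\ln(m/d)}{\beta m}.$$

**Theorem 2** *For every class $F$ of finite VC-dimension,*
$$\limsup_{m\to\infty}\frac{m\,\mathrm{opt}_\eta(F,m)}{\ln m}=\frac{\sigma(F)}{\beta}.$$
*The same holds with $\liminf$ in place of $\limsup$, both here and in the definition of $\sigma(F)$.*

**Theorem 3** *Consider any learner that outputs a member of $F_d$ with the fewest training errors. The supremum over sources of its expected excess error is*
$$\frac{(\lfloor d/2\rfloor+o(1))\coth(\beta/4)\ln m}{m}.$$

All of our lower bounds use $\nu\equiv\eta$. The three theorems therefore also hold when the noise is required to be uniform.

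Sections 3 and 4 prove Theorem 2, and Sections 5 and 6 prove Theorem 1. Theorem 3 is proved in Appendix A. Appendix B treats boxes, and shows that the learner does not need to know $\eta$.

## 3. The general case: lower bound

Let $U_1,\dots,U_s$ be disjoint finite subsets of $X$, and let $\mathcal B\subseteq U_1\times\dots\times U_s$ be nonempty. Call $\mathcal B$ *regular*, with degrees $b_1,\dots,b_s$, if every prefix of length $i-1$ of a member of $\mathcal B$ extends in exactly $b_i$ ways to such a prefix of length $i$. In that case $|\mathcal B|=\prod_i b_i$.

Say that $F$ *hides* $\mathcal B$ if there are a point $x_0\notin\bigcup_iU_i$ and a labeling $c$ of $\{x_0\}\cup\bigcup_i U_i$ with the following property. For each $a\in\mathcal B$, some $f_a\in F$ differs from $c$ on this set exactly at $a_1,\dots,a_s$.

**Lemma 4** *Let $L\ge1$. Suppose that $F$ hides a regular family $\mathcal B$ with degrees at most $e^L$, and that $\sum_i|U_i|\le\kappa\beta m/L$. Then*
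$$\beta m\,\mathrm{opt}_\eta(F,m)\ge\ln|\mathcal B|-CsL^{2/3},$$
*where $C$ depends only on $\eta$ and $s$. If $\mathcal B=U_1\times\dots\times U_s$, then $C$ depends only on $\eta$.*

**Proof** Put $w_i=\ln b_i$, $\tau=L^{2/3}$, and $I_0=\{i:w_i>2\tau\}$. For $i\in I_0$, let $D$ give each point of $U_i$ the probability $\lambda_i/m$, where
$$\lambda_i=\frac{w_i-2\tau}{\kappa\beta}.$$
These probabilities sum to at most 1, and we put the remainder on $x_0$. Let $\nu\equiv\eta$, and let the target be $f_a$ for a uniformly random $a\in\mathcal B$.

Let $a'$ be an independent draw from the posterior distribution of $a$ given the examples. We claim that
$$\Pr(a_i'=a_i)=O(L^{-1/3})\qquad\text{for every } i\in I_0. \tag{4}$$

Let $Q$ be the distribution that the examples would have if their labels before noise were given by $c$. For a point $u$, define
$$\Lambda(u)=\exp\Big(-\beta\, c(u)\sum_{t:\,x_t=u}y_t\Big).$$
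The likelihood ratio of the target $f_a$ with respect to $Q$ is $\prod_i\Lambda(a_i)$. Let $Z$ be the average of this ratio over $\mathcal B$. The marginal distribution of the examples has density $Z$ with respect to $Q$, so
$$\Pr(Z<e^{-\tau/2})\le e^{-\tau/2}.$$

Given $a$, for $i\in I_0$, the variable $\ln\Lambda(a_i)$ is a sum of $m$ independent terms. Its mean is $\kappa\beta\lambda_i=w_i-2\tau$, and its variance is at most $\beta^2\lambda_i=O(L)$. Let $G$ be the event that $Z\ge e^{-\tau/2}$ and that $\ln\Lambda(a_i)\le w_i-\tau$ for all $i\in I_0$. By Chebyshev's inequality, $G$ fails with probability $O(L^{-1/3})$.

Fix $I\subseteq\{1,\dots,s\}$ that meets $I_0$. Let $\mathcal B_I$ consist of the members of $\mathcal B$ that agree with $a$ in exactly the coordinates in $I$. Generating a uniform member of $\mathcal B$ one coordinate at a time shows that
$$\frac{|\mathcal B_I|}{|\mathcal B|}\le\exp\Big(-\sum_{i\in I}w_i\Big).$$
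For $i\notin I_0$ we have $\Lambda(a_i)=1\le e^{w_i}$. Hence, on $G$,
$$\prod_{i\in I}\Lambda(a_i)\le\exp\Big(\sum_{i\in I}w_i-\tau\Big).$$
If $u\in\mathcal B_I$, then the points $u_i$ with $i\notin I$ are distinct, and $f_a$ agrees with $c$ on them. So $\prod_{i\notin I}\Lambda(u_i)$ has mean 1 given $a$. Combining these observations,
$$\Pr(G\text{ and }a'\in\mathcal B_I)=\mathbf E\Big[\frac{\mathbf 1_G}{Z|\mathcal B|}\prod_{i\in I}\Lambda(a_i)\sum_{u\in\mathcal B_I}\prod_{i\notin I}\Lambda(u_i)\Big]\le e^{-\tau/2}.$$
Summing over $I$ proves (4).

If $\mathcal B$ is the full product, then the coordinates of $a$ are independent under the posterior. We may then condition on all coordinates but the $i$th, absorb them into $c$, and repeat the argument with $s=1$. In this case the constant in (4) does not depend on $s$.

For $u\in U_i$, let $q_u$ be the posterior probability that $a_i=u$. Given the examples, any learner disagrees with the target at $u$ with probability at least $\min(q_u,1-q_u)\ge q_u(1-q_u)$. Its expected excess error is therefore at least
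$$\sum_{i\in I_0}\frac{\kappa\lambda_i}{m}\,\mathbf E\sum_{u\in U_i}q_u(1-q_u)=\frac1{\beta m}\sum_{i\in I_0}(w_i-2\tau)\Pr(a_i'\ne a_i).$$
We have $\sum_{i\in I_0}(w_i-2\tau)\ge\ln|\mathcal B|-2s\tau$ and $w_i\le L$, so (4) completes the proof. ■

Every large family of small sets contains a large regular family, and this gives the lower bound.

**Proposition 5** *For every fixed $r$,*
$$\beta m\,\mathrm{opt}_\eta(F,m)\ge\ln N_F(m,r)-O\big((\ln m)^{2/3}\big).$$

**Proof** Let $m$ be large, $L=\ln m$, $T=\lceil L^2\rceil$ and $N=N_F(m,r)$. Choose $U$ and $c$ attaining $N$, and identify each of the $N$ labelings with the set on which it differs from $c$. At least $N/(r+1)$ of these sets have a common size $s\le r$. If $s=0$ or $|U|<T$, then $\ln N=O(\ln L)$ and there is nothing to prove.

Otherwise, partition $U$ at random into $T$ nonempty blocks whose sizes differ by at most one. Two given points share a block with probability at most $1/T$. So, for some partition, at least half of our sets of size $s$ have all their points in different blocks. Some $s$ blocks $U_1,\dots,U_s$ then carry
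$$N'\ge \frac{N}{2(r+1)T^s}$$
of these sets, which we regard as tuples in $U_1\times\dots\times U_s$. Take $x_0$ from any other block.

Group the prefixes of length $s-1$ by the integer $j$ for which their number of extensions lies in $[2^j,2^{j+1})$. There are at most $\log_2(2m)$ groups. Keep the group that accounts for the most tuples, and keep exactly $b_s=2^j$ extensions of each of its prefixes. At least $N'/(2b_s\log_2(2m))$ prefixes remain.

Repeat this step on the family of remaining prefixes, and continue down to length one. The result is a regular family $\mathcal B$, hidden by $F$, with
$$\ln|\mathcal B|\ge\ln N'-s\ln(2\log_2(2m))\ge\ln N-O(\ln L).$$
Its degrees are at most $m=e^L$, and $\sum_i|U_i|\le r\lceil m/T\rceil\le\kappa\beta m/L$ for large $m$. Apply Lemma 4. ■

## 4. The general case: upper bound

We use exponential weights in several ways, so we begin with a single inequality that covers them all.

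Consider a finite list of classifiers, called *experts*, with positive weights $\pi(g)$ that sum to at most 1. Given a rate $\gamma>0$ and $n$ examples, let $\rho_t$ be the distribution on experts that is proportional to
$$\pi(g)\exp\big(-\gamma\cdot|\{j<t: g(x_j)\ne y_j\}|\big).$$
Let $\rho=\rho_t$ for a uniformly random $t\in\{1,\dots,n\}$. The learner can compute $\rho$. For the analysis, define $p(x)=\rho\{g:g(x)\ne f(x)\}$ and
$$\phi_\gamma(p,\nu)=-(1-\nu)\ln(1-p+pe^{-\gamma})-\nu\ln(1-p+pe^{\gamma}).$$

**Lemma 6** *If $x$ is a fresh draw from $D$, then for every expert $g$,*
$$\mathbf E\,\phi_\gamma(p(x),\nu(x))\le\gamma\,\mathcal E(g)+\frac1n\ln\frac1{\pi(g)}.$$

**Proof** Let $\Delta_t(g)$ be the number of errors of $g$ on the first $t-1$ examples, minus the number of errors of $f$ on them. Let $W_t=\sum_g\pi(g)e^{-\gamma\Delta_t(g)}$, and let $p_t$ be the $\rho_t$-weight of the experts that disagree with $f$ at $x_t$.

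The ratio $W_{t+1}/W_t$ is $1-p_t+p_te^{-\gamma}$ if $y_t=f(x_t)$, and $1-p_t+p_te^{\gamma}$ otherwise. So the left side of the lemma equals $\frac1n\mathbf E\ln(W_1/W_{n+1})$. Now use $W_1\le1$, $W_{n+1}\ge\pi(g)e^{-\gamma\Delta_{n+1}(g)}$, and $\mathbf E\,\Delta_{n+1}(g)=n\mathcal E(g)$. ■

A small rate gives a way of selecting one expert.

**Lemma 7** *Let $0<\gamma<\kappa$, and draw $h$ from $\rho$. For every expert $g$,*
$$\mathbf E\,\mathcal E(h)\le\frac1{1-\gamma/\kappa}\Big(\mathcal E(g)+\frac{1}{\gamma n}\ln\frac1{\pi(g)}\Big).$$

**Proof** We have $\ln(1+u)\le u$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence
$$\phi_\gamma(p,\nu)\ge p\big(\gamma(1-2\nu)-\gamma^2\big)\ge\gamma(1-\gamma/\kappa)(1-2\nu)p.$$
Since $\mathbf E\,\mathcal E(h)=\mathbf E[(1-2\nu(x))p(x)]$, the claim follows from Lemma 6. ■

This yields a learner with the right order of error but the wrong constant. We call it the *rough learner*.

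**Lemma 8** *There is a learner whose expected excess error after $n\ge0$ examples is at most $\dfrac{16\,\ell(n)}{\kappa(n+1)}$.*

**Proof** The bound exceeds 1 when $n\le1$, so let $n\ge2$. For each realizable labeling $z$ of the first $\lfloor n/2\rfloor$ points, create the expert $R(z)$, with weight $e^{-\ell(n)}$. By (3), the expert made from the labeling given by $f$ has expected excess error at most $2V/(n+1)$.

Apply Lemma 7 with $\gamma=\kappa/2$ to the remaining examples, of which there are at least $(n+1)/3$. The expected excess error is at most
$$\frac{4V}{n+1}+\frac{12\,\ell(n)}{\kappa(n+1)},$$
and $V\le\ell(n)$. ■

The sharp constant comes from the rate $\gamma=\beta$.

**Lemma 9** *For each $\epsilon\in(0,1)$ there is an $\alpha>0$, depending only on $\epsilon$ and $\eta$, for which the following holds. Given weighted experts and $n+n'$ examples, a learner can output $h$ such that, for every expert $g$,*
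$$\mathbf E\,\mathcal E(h)\le\frac{B}{(1-\epsilon)\beta}+\frac{16}{\kappa(n'+1)}\,\ell\Big(\frac{(n'+1)B}{\alpha}\Big),\qquad\text{where } B=\beta\,\mathcal E(g)+\frac1n\ln\frac1{\pi(g)}.$$

**Proof** Write $\phi=\phi_\beta$. This function is non-increasing in $\nu$. The function $\phi(\cdot,\eta)$ is strictly convex, vanishes at 0, and has derivative
$$(1-\eta)(1-e^{-\beta})-\eta(e^\beta-1)=0$$
there. It is therefore positive and increasing on $(0,1]$, and $\phi\ge0$ on $[0,1]\times[0,\eta]$.

Also, $\phi(1,\nu)=\beta(1-2\nu)\ge\beta\kappa$. By uniform continuity there is a $\delta\in(0,1/2)$ such that
$$\phi(p,\nu)\ge(1-\epsilon)\beta(1-2\nu)\qquad\text{whenever } p\ge1-\delta \text{ and } \nu\le\eta. \tag{5}$$
Put $\alpha=\phi(\delta,\eta)$.

The learner computes $\rho$ from the first $n$ examples, at rate $\beta$. Let $M$ be the set of points at which each of the two labels has $\rho$-weight greater than $\delta$. Outside $M$, the output $h$ is the weighted majority vote. Inside $M$, it is the output of the rough learner, run on those of the last $n'$ examples that fall in $M$.

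If $x\notin M$ and $h(x)\ne f(x)$, then $p(x)\ge1-\delta$. By (5) and Lemma 6, the points outside $M$ contribute at most $B/((1-\epsilon)\beta)$ to $\mathbf E\,\mathcal E(h)$.

If $x\in M$, then $p(x)>\delta$, so $\phi(p(x),\nu(x))\ge\alpha$. Lemma 6 gives $\mathbf E\,D(M)\le B/\alpha$.

Condition on $M$, and put $q=D(M)$. The number $Y$ of the last $n'$ examples that fall in $M$ is binomial with parameters $(n',q)$. Given $Y$, these examples come from the source obtained by conditioning $D$ on $M$. If $Y'$ is binomial with parameters $(n'+1,q)$, then
$$\frac{q\Pr(Y=j)}{j+1}=\frac{\Pr(Y'=j+1)}{n'+1}.$$
By Lemma 8, the points of $M$ therefore contribute at most
$$q\,\mathbf E\frac{16\,\ell(Y)}{\kappa(Y+1)}\le\frac{16\,\mathbf E\,\ell(Y')}{\kappa(n'+1)}\le\frac{16\,\ell((n'+1)q)}{\kappa(n'+1)}.$$
Average over $M$, using the concavity of $\ell$. ■

To finish, we need experts among which a good one has weight about $1/N_F(m,r)$, with $r$ bounded. We get them by locating the target roughly, and then examining only about $m/\ln m$ points.

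**Proposition 10** *For every $\epsilon>0$ there are $K$ and $m_0$, depending only on $\epsilon$ and $\eta$, such that for all $m\ge m_0V$,*
$$\beta m\,\mathrm{opt}_\eta(F,m)\le\ln N_F(m,KV)+\epsilon V\ln(m/V).$$

**Proof** It suffices to prove this for $\epsilon\le1/6$, with the last term multiplied by a constant that depends only on $\eta$. Put
$$L=\ln(m/V),\qquad n'=\lceil\epsilon m\rceil,\qquad n_0=\Big\lfloor \frac m{\epsilon L}\Big\rfloor,\qquad n=m-2n'-n_0,\qquad K=\Big\lceil\frac{32}{\kappa^2\epsilon^3}\Big\rceil,$$
and $N=N_F(m,KV)$. If $m/V$ is large enough, then $n\ge(1-3\epsilon)m$ and $\ln N\le\ell(m)\le2VL$.

First, run the rough learner on $n'$ examples, obtaining $g_0$. By Lemma 8 and (3),
$$\mathbf E\,D(g_0\ne f)\le\frac{32VL}{\kappa^2\epsilon m}.$$

Next, take $n_0$ new points and discard their labels. Let $J$ be the number of them at which $g_0$ and $f$ disagree. Then $\mathbf EJ\le32V/(\kappa^2\epsilon^2)$, so $\Pr(J>KV)\le\epsilon$.

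For each realizable labeling $z$ of these points, create the expert $R(z)$. Give it weight $1/(2N)$ if $z$ differs from $g_0$ in at most $KV$ positions, and weight $e^{-\ell(m)}/2$ otherwise. The weights sum to at most 1. The expert $g$ made from the labeling given by $f$ satisfies
$$\mathbf E\,\mathcal E(g)\le\frac V{n_0+1}\le\frac{\epsilon VL}{m},\qquad \mathbf E\ln\frac1{\pi(g)}\le\ln 2+\ln N+2\epsilon VL.$$

Finally, apply Lemma 9 to these experts and the remaining $n+n'$ examples. For large $L$, the quantity $B$ of that lemma satisfies
$$\mathbf EB\le\frac{\beta\epsilon VL}{m}+\frac{\ln2+\ln N+2\epsilon VL}{(1-3\epsilon)m}\le\frac{\ln N+C\epsilon VL}{m},$$
where $C$ depends only on $\eta$. The bound of Lemma 9 is concave in $B$, so we may replace $B$ by $\mathbf EB$ when we average it.

Its first term is then at most $(\ln N+C'\epsilon VL)/(\beta m)$, where $C'$ depends only on $\eta$. Its second term is at most
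$$\frac{16V\big(1+\ln(1+C''L)\big)}{\kappa\epsilon m},$$
where $C''$ depends only on $\epsilon$ and $\eta$. This is at most $\epsilon VL/m$ when $L$ is large. ■

Theorem 2 follows from Propositions 5 and 10. Divide each by $\ln m$ and take the $\limsup$ or $\liminf$. Then let $r\to\infty$ in the first and $\epsilon\to0$ in the second.

## 5. The linear case

Put $k=\lfloor d/2\rfloor$. We use the following consequence of the upper bound theorem (McMullen, 1970): a $d$-dimensional polytope with at most $n$ facets has at most $2\binom nk$ vertices. The next lemma applies the sampling argument of Clarkson and Shor (1989) to it.

**Lemma 11** *For $n\ge d+1$,*
$$N_{F_d}(n,r)\le2^{d+1}\big(e(1+r/d)\big)^d\binom nk.$$

**Proof** Fix $U$ and $c$ with $|U|\le n$. We may assume $|U|\ge d+1$, since otherwise there are at most $2^d$ labelings.

By decreasing $b$ slightly, every realizable labeling can be produced with no point of $U$ on the decision boundary. Let $\mathbf v_u=c(u)(u,1)\in\mathbf R^{d+1}$. The labelings to be counted correspond to distinct open cells of the arrangement of the hyperplanes $\mathbf v_u^\perp$. On each of these cells, at most $r$ of the functions $\boldsymbol\omega\mapsto\mathbf v_u\cdot\boldsymbol\omega$ are negative. A small perturbation of the vectors destroys none of these sign patterns, so we may assume that any $d+1$ of the vectors are linearly independent.

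The closure of each such cell is a pointed cone, and so has an extreme ray. This ray is orthogonal to exactly $d$ of the vectors, and has negative inner product with at most $r$ of them. Call any ray with these two properties *shallow*. A shallow ray lies in the closures of $2^d$ cells.

Keep each vector independently with probability $p=d/(d+r)$. Say that a shallow ray *survives* if the $d$ vectors orthogonal to it are kept, and the vectors negative on it are not. This has probability at least
$$p^d(1-p)^r\ge\big(e(1+r/d)\big)^{-d}.$$

If at most $d$ vectors are kept, then at most two rays survive. Suppose that more are kept and that some ray survives. Then the set where all kept vectors have non-negative inner product is a cone over a $d$-dimensional polytope with at most $n$ facets, and the surviving rays correspond to vertices of this polytope. In every case, at most $2\binom nk$ rays survive.

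Taking expectations, there are at most $2\binom nk(e(1+r/d))^d$ shallow rays. Multiplying by $2^d$ gives the lemma. ■

Let $L=\ln(m/V)$, with $V=d+1$. For fixed $K$, Lemma 11 gives
$$\ln N_{F_d}(m,KV)\le kL+O(V),$$
where the implied constant depends only on $K$. Proposition 10 now shows that, as $m/d\to\infty$,
$$\beta m\,\mathrm{opt}_\eta(F_d,m)\le kL+o(VL). \tag{6}$$

For the lower bound, let $d\ge2$, and consider the moment curve $t\mapsto(t,t^2,\dots,t^d)$. For any set $T$ of at most $k$ reals, the condition
$$-\prod_{a\in T}(t-a)^2\ge0 \tag{7}$$
is a linear inequality in $(t,\dots,t^d)$, and it holds exactly when $t\in T$.

Choose disjoint sets $U_1,\dots,U_k$ on the curve, each with $\lfloor m/(VL^2)\rfloor$ points, and one further point $x_0$ on the curve. By (7), $F_d$ hides $U_1\times\dots\times U_k$, with $c\equiv-1$. For large $L$, Lemma 4 gives
$$\beta m\,\mathrm{opt}_\eta(F_d,m)\ge kL-O(kL^{2/3}), \tag{8}$$
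where the implied constant depends only on $\eta$.

Since $V\le4k$ for $d\ge2$, (6) and (8) prove the second statement of Theorem 1. They also prove the lower bound in its first statement, which is trivial for $d=1$.

## 6. The proper case

We use two properties of linear classifiers.

**(P1)** For each realizably labeled sequence $S$, the classifier $R(S)$ belongs to $F$ and is consistent with $S$. Moreover, $S$ has a subsequence $S_0$ of length at most $V$ such that $R(S')=R(S)$ whenever $S_0\subseteq S'\subseteq S$.

**(P2)** Every finite labeled sequence that is not realizable has a subsequence of length at most $V+1$ that is not realizable.

For $F_d$, property (P1) says that the support vector machine is a stable compression scheme of size $d+1$ (Bousquet et al., 2020; see also Long and Long, 2020, Appendix A). Property (P2) is the theorem of Kirchberger (1903).

**Proposition 12** *Suppose that $F$ satisfies (P1) and (P2). For each fixed $\epsilon\in(0,1/4)$,*
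$$\mathrm{opt}^{\rm prop}_\eta(F,m)\le\frac{\mathrm{opt}_\eta(F,\lfloor(1-2\epsilon)m\rfloor)}{1-\epsilon}+o\Big(\frac{\ln m}m\Big).$$

**Proof** Use $\lfloor(1-2\epsilon)m\rfloor$ examples to run an unrestricted learner that is within $1/m$ of optimal, and call its output $g$. By Lemma 8, $\mathbf E\,\mathcal E(g)=O((\ln m)/m)$.

Take $V+1$ groups of $b=\lceil m/\sqrt{\ln m}\rceil$ new points each, and discard their labels. Let $J$ be the number of these points at which $g$ and $f$ disagree. By (3), $\mathbf EJ=O(\sqrt{\ln m})$.

We build a tree of labelings of these points, whose root is the labeling given by $g$. A realizable labeling is a leaf. At any other labeling, use (P2) to choose at most $V+1$ positions whose labels are not jointly realizable. For each of these positions that has not yet been flipped, create a child by flipping it.

Each realizable leaf $z$ gives an expert $R(z)\in F$. If the leaf has depth $j$, we give this expert the weight $(V+1)^{-j}$. The weights sum to at most 1.

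Call a labeling *safe* if it agrees with $f$ at every position where $g$ does. The root is safe. Suppose that a safe node is not realizable. Then one of its chosen positions has a label that differs from $f$. This position has not been flipped, because at a safe node every flipped position agrees with $f$. Flipping it gives a safe child with one fewer disagreement with $f$.

It follows that there is a safe realizable leaf $z^*$ of depth at most $J$. Let $h^*=R(z^*)$.

For a classifier $h$, let $\mathrm{New}(h)=\{x:h(x)\ne f(x)=g(x)\}$. Then
$$\mathcal E(h^*)\le\mathcal E(g)+D(\mathrm{New}(h^*)).$$
Since $z^*$ is safe and $h^*$ is consistent with it, none of the new points lies in $\mathrm{New}(h^*)$.

Let $H_i$ consist of the classifiers $R(z)$, where $z$ ranges over the safe realizable labelings of the points outside group $i$. Given $g$, the set $H_i$ is independent of group $i$. By Sauer's lemma, $\ln|H_i|\le\ell(J)$.

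Let $Y_i$ be the largest value of $D(\mathrm{New}(h))$ over those $h\in H_i$ for which group $i$ misses $\mathrm{New}(h)$, or 0 if there is no such $h$. Given $g$ and the other groups, $\Pr(Y_i>u)\le|H_i|e^{-bu}$. Integrating, and using the concavity of $\ell$,
$$\mathbf EY_i\le\frac{1+\ell(\mathbf EJ)}{b}.$$

Some group is disjoint from the subsequence that (P1) provides for $z^*$, and so $h^*\in H_i$ for some $i$. Therefore
$$\mathbf E\,D(\mathrm{New}(h^*))\le\sum_i\mathbf EY_i=O\Big(\frac{\sqrt{\ln m}\,\ln\ln m}{m}\Big).$$

For large $m$, at least $\epsilon m$ examples remain. Use them to select an expert by Lemma 7, with $\gamma=\epsilon\kappa$. The output belongs to $F$, and its expected excess error is at most
$$\frac1{1-\epsilon}\Big(\mathbf E\,\mathcal E(g)+\mathbf E\,D(\mathrm{New}(h^*))+\frac{\ln(V+1)\,\mathbf EJ}{\epsilon^2\kappa m}\Big).$$
The last two terms are $o((\ln m)/m)$, uniformly over sources. ■

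Combining Proposition 12 with (6), and letting $\epsilon\to0$, completes the proof of Theorem 1.

## Appendix A. Proof for empirical risk minimization

Fix $d$, and put $k=\lfloor d/2\rfloor$ and $\zeta=\tanh(\beta/4)$. Direct calculation gives
$$\zeta\kappa=\big(\sqrt{1-\eta}-\sqrt\eta\big)^2=1-2\sqrt{\eta(1-\eta)}.$$
Let $h$ be the output of the learner in Theorem 3.

**Upper bound.** Draw $n=\lceil m\ln m\rceil$ independent points $u_1,\dots,u_n$ from $D$. Form the training examples by choosing $m$ distinct indices at random and generating noisy labels for them. For a labeling $z$ of the $n$ points, let
$$\widehat{\mathcal E}(z)=\frac1n\sum_i(1-2\nu(u_i))\,\mathbf 1[z_i\ne f(u_i)].$$
Let $\hat z$ be the labeling given by $h$, and put $A=\mathbf E\,\widehat{\mathcal E}(\hat z)$. The unused points are independent of $h$, so $A\ge(1-m/n)\,\mathbf E\,\mathcal E(h)$.

For $0\le\nu\le\eta$,
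$$(1-\nu)e^{-\beta/2}+\nu e^{\beta/2}\le1-\zeta(1-2\nu). \tag{9}$$
Indeed, both sides are affine in $\nu$, they are equal at $\nu=\eta$, and at $\nu=0$ the inequality reads $e^{-\beta/2}\le2/(e^{\beta/2}+1)$.

Condition on the $n$ points, and fix a labeling $z$. Let $\psi_i=1$ if $z_i=f(u_i)$, and otherwise let $\psi_i$ be the left side of (9) at $\nu(u_i)$. Let $\Delta$ be the number of training errors of $z$ minus the number of training errors of $f$.

Then $\mathbf Ee^{-\beta\Delta/2}$ is the average of $\prod_{i\in I}\psi_i$ over all index sets $I$ of size $m$. By Maclaurin's inequality and (9),
$$\Pr(\Delta\le0)\le\Big(\frac1n\sum_i\psi_i\Big)^m\le e^{-m\zeta\widehat{\mathcal E}(z)}.$$

If a realizable labeling $z$ differs from $f$ in $j$ positions, give it the weight $\pi(z)=1/(C_d(j+2)^{d+2}n^k)$. By Lemma 11, these weights sum to at most 1 for a suitable constant $C_d$. Since $\hat z$ makes no more training errors than $f$,
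$$\mathbf E\big[\pi(\hat z)e^{m\zeta\widehat{\mathcal E}(\hat z)}\big]\le\sum_z\pi(z)\le1.$$
We have $j\le n\widehat{\mathcal E}(z)/\kappa$, so two applications of Jensen's inequality give
$$m\zeta A\le k\ln n+\ln C_d+(d+2)\ln(2+nA/\kappa).$$
Using $A\le1$ on the right shows that $A=O((\ln m)/m)$. Substituting this estimate gives $m\zeta A\le k\ln m+O(\ln\ln m)$, which proves the upper bound.

**Lower bound.** We may assume $d\ge2$. Fix $\epsilon\in(0,1)$, and put $\lambda=(1-\epsilon)\ln m/(\zeta\kappa)$. Let $D$ give probability $\lambda/m$ to each of $\lfloor m/\ln^2m\rfloor$ *light* points on the moment curve, and put the remainder on one more point of the curve. Let $f\equiv-1$ and $\nu\equiv\eta$.

Put $j=\lceil\lambda\sqrt{\eta(1-\eta)}\rceil$. Call a light point *misleading* if it appears exactly $j+1$ times with label $+1$ and exactly $j$ times with label $-1$. Since $j$ and $\lambda$ are $O(\ln m)$, the multinomial formula and Stirling's formula show that this has probability
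$$p=(1+o(1))\,e^{-\lambda}\frac{(\lambda\eta)^{j+1}(\lambda(1-\eta))^j}{(j+1)!\,j!}=e^{-\lambda\zeta\kappa+O(\ln\lambda)}=m^{-1+\epsilon+o(1)}.$$
The multinomial formula also shows that two given light points are both misleading with probability $(1+o(1))p^2$. By Chebyshev's inequality, there are at least $k$ misleading points with probability $1-o(1)$.

In that event, $h$ is positive on at least $k$ points of the support. Otherwise, by (7), we could add a misleading point to its positive set and reduce the number of training errors. Hence
$$\mathbf E\,\mathcal E(h)\ge(1-o(1))\frac{k\kappa\lambda}{m}=(1-\epsilon-o(1))\frac{k\ln m}{\zeta m}.$$
Letting $\epsilon\to0$ proves Theorem 3. ■

## Appendix B. Boxes and unknown noise rates

**Corollary 13** *For closed axis-aligned boxes in $\mathbf R^d$, including the empty box, the optimal expected excess error is $(d+o(1))\ln m/(\beta m)$, for both proper and unrestricted learners.*

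**Proof** Here $V=2d$. Let $R$ output the smallest box that contains the positive examples. This box is determined by at most $2d$ of them, which gives (P1), and hence the noise-free bound $V/(n+1)$ by leaving one example out. A labeled sequence fails to be realizable only if this box contains a negative example, which gives (P2).

By Theorem 2 and Proposition 12, it now suffices to show that $N_F(n,r)=\Theta(n^d)$ for each $r\ge d$.

For the upper bound we use a standard embedding (see Pach and Tardos, 2013). Given a finite set, rank its points along each of the $2d$ signed coordinate directions, with equal values receiving equal ranks. Membership in a box has the form $\mathrm{rank}_j(u)\le\tau_j$ for all $j$, with integers $\tau_j$. This is equivalent to
$$\sum_{j=1}^{2d}(2d+1)^{\mathrm{rank}_j(u)-\tau_j}\le2d,$$
which is a linear inequality in the $2d$ numbers $(2d+1)^{\mathrm{rank}_j(u)}$. So $N_F(n,r)\le N_{F_{2d}}(n,r)=O(n^d)$, by Lemma 11.

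For the lower bound, single points suffice when $d=1$. For $d\ge2$, put $b=\lfloor n/d\rfloor$ and
$$U_i=\{t\mathbf e_i-(b+1-t)\mathbf e_{i+1}:t=1,\dots,b\},$$
with indices modulo $d$. For any $t_1,\dots,t_d\in\{1,\dots,b\}$, the box $\prod_i[-(b+1-t_{i-1}),\,t_i]$ contains exactly the point of $U_i$ with $t=t_i$. This gives $b^d$ labelings with $d$ positive points each. ■

**Corollary 14** *For each $d$, a single proper learner attains the first bound of Theorem 1 for every $\eta\in(0,1/2)$.*

**Proof** Enumerate the rationals in $(0,1/2)$ as $\eta_1,\eta_2,\dots$. Let $A_i$ be a proper learner that attains the bound for $\eta_i$. Put $\gamma=(\ln m)^{-1/3}$.

Run $A_1,\dots,A_{\lceil\ln m\rceil}$ on the first $\lfloor(1-\gamma)m\rfloor$ examples. Use the remaining examples to select one of their outputs by Lemma 7, with equal weights and rate $\gamma$. This multiplies the expected excess error of any one candidate by at most $1+o(1)$, and adds $O((\ln m)^{2/3}(\ln\ln m)/m)$.

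A source with noise at most $\eta$ also has noise at most $\eta_i$ whenever $\eta_i\ge\eta$. So the combined learner attains the constant for every such $\eta_i$. Let $\eta_i$ decrease to $\eta$. ■
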